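# Exact Limits on the Private Prediction of Principal Component Scores for Ultra-High Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Summary

When features greatly outnumber samples, the predicted principal component scores of new individuals are shrunk relative to those of sample members, so a published scoring rule reveals who was sampled. We determine how accurately scores can be predicted by any rule, linear or not, that conceals membership in the sense of Gaussian differential privacy. In the Gaussian spiked model we obtain the minimax risk with its exact constant. For one spike and a fixed privacy level, it depends on the dimension, sample size and spike only through the classical shrinkage factor. Privacy raises the spike needed for prediction from $(p/n)^{1/2}$ to $p/n$, whereas private estimation of the eigenvector needs $(p/n)^2$. Scores can therefore be predicted privately and consistently when every private eigenvector estimator is asymptotically orthogonal to its target.

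**Some key words:** Differential Privacy; Minimax Risk; Principal Component Analysis; Shrinkage; Spiked Model

## 1. Introduction

In genetics, principal components are often computed from a reference panel of $n$ individuals typed at $p\gg n$ markers. The loadings are then distributed so that others can score their own samples. The quantity of interest is the predicted score, and the eigenvector is a means of obtaining it.

Lee et al. (2014) studied this setting when $\gamma=p/n\to\infty$ and a spiked eigenvalue equals $c\gamma$. They showed that the sample scores have limiting correlation one with the population scores, although the eigenvector is inconsistent. They also showed that predicted scores are shrunk by the factor $c/(c+1)$, extending Lee et al. (2010). Shrinkage is usually treated as a bias and removed by rescaling. However, a rule that responds differently to members and non-members is also a test of membership, a danger familiar from Homer et al. (2008) and demonstrated for principal components by Zari et al. (2022). This raises the question of whether some other rule could predict well without distinguishing the two groups.

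The theory of private principal component analysis does not answer this question, because it assesses the estimated subspace (Dwork et al., 2014; Liu et al., 2022; Cai, Xia & Zha, 2024; Düngler & Sanyal, 2026; Gu et al., 2026). When $c$ is bounded, no private procedure can estimate the subspace at all. Moreover, a scoring rule need not be a projection onto an estimated eigenvector.

In this paper we prove a lower bound for arbitrary scoring rules and construct a procedure that attains it. Privacy turns out to multiply the sample size by an explicit efficiency factor. The results cover both finite and diverging $\gamma$, and any sequence of privacy levels.

## 2. Method

### 2.1. General Setting

Let $X=(x_1,\dots,x_n)$ have independent $N(0,\Sigma)$ columns, where
$$\Sigma=I_p+\sum_{v=1}^m(\lambda_v-1)e_ve_v^T,\qquad \lambda_1\ge\dots\ge\lambda_m>1,$$
and $E_p=(e_1,\dots,e_m)$ has orthonormal columns. The eigenvalues are treated as known. Put $c_v=\lambda_v/\gamma$, $q=p-m$ and $\Pi=I_p-E_pE_p^T$. Then
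$$x_j=\sum_v\lambda_v^{1/2}z_{jv}e_v+w_j,$$
where the standardized population scores $z_j\sim N(0,I_m)$ are independent of $w_j\sim N(0,\Pi)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\Phi$ for the standard normal distribution function.

A data set is a finite multiset of vectors in $\mathbb R^p$. Two data sets are neighbours if one arises from the other by deleting one vector. A randomized procedure $M$ is *$\mu$-private* if, for all neighbours $D,D'$ and all events $A$,
$$\mathrm{pr}\{M(D)\in A\}\le\Phi\big(\Phi^{-1}[\mathrm{pr}\{M(D')\in A\}]+\mu\big).$$
This is the Gaussian differential privacy of Dong et al. (2022). It must hold for all data sets, including those that do not resemble the model. We use three facts from that paper:

- Post-processing preserves $\mu$-privacy.
- If a statistic changes by at most $\Delta$ in Euclidean norm between neighbours, adding independent $N(0,\Delta^2/\mu^2)$ noise to its coordinates is $\mu$-private.
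- The laws of a $\mu$-private procedure at neighbours have Kullback–Leibler divergence at most $\mu^2/2$.

The output $M$ determines arbitrary measurable scoring rules $F_v:\mathbb R^p\to\mathbb R$ and a rank $m$ orthogonal projector $\hat P$. For a new observation $x$ with standardized scores $z_v$, define
$$\mathrm{Err}_v=E\Big[\min_\pm\mathrm{pr}\{\operatorname{sgn}F_v(x)\ne\pm\operatorname{sgn}z_v\mid M,E_p\}\Big],$$
$$\mathrm{MSE}_v=E\Big(\min_\pm E[\{F_v(x)\mp z_v\}^2\mid M,E_p]\Big),\qquad \mathrm{Loss}_v=E|(I_p-\hat P)e_v|^2,$$
with $\operatorname{sgn}0=-1$. The minima allow for the unidentifiable sign of $e_v$. Lower bounds are proved for uniformly distributed $E_p$, and upper bounds hold uniformly in $E_p$, so matching bounds give the minimax risk.

### 2.2. Main Results

All parameters except $m$ may depend on $n$.

**Condition 1.** As $n\to\infty$, $\gamma$ is bounded away from zero, $\lambda_m\to\infty$ and $\lambda_1=o(p)$.

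**Condition 2.** The ratios $\lambda_v/\lambda_1$ have distinct positive limits, $(\gamma+\lambda_1)\log^2n=o(\lambda_1^2)$ and $\lambda_1\log^4n=o(p)$.

The lower restriction on $\lambda_1$ in Condition 2 is within logarithmic factors of the non-private phase transition at $\gamma^{1/2}$ (Feldman, 2023).

Let $z\sim N(0,I_m)$ and $t=\mu^2/\gamma$. Define $b>0$ and the efficiency $\eta\in(0,1)$ by
$$mb=t\,E(|z|-b)_+,\qquad \eta=m^{-1}E\{|z|\min(|z|,b)\}.\tag{1}$$
For $m=1$, $\eta=2\Phi(b)-1$. In general, $\eta\to1$ as $t\to\infty$, and
$$\eta/t\to(E|z|/m)^2\qquad(t\to0).\tag{2}$$

**Theorem 1.** *Assume Condition 1. For every sequence of $\mu$-private procedures there are numbers $\eta_v\ge0$, with $m^{-1}\sum_v\eta_v\le\{1+o(1)\}\eta$, such that the following hold with $s_v=\eta_v\lambda_v^2/\gamma$.*

*(i)* $\mathrm{Err}_v\ge\pi^{-1}\operatorname{arccot}(s_v^{1/2})-o(1)$.

*(ii)* $\mathrm{MSE}_v\ge(1+s_v)^{-1}-o(1)$, *provided that either $\lambda_v^2=o(p)$ or $F_v$ is linear.*

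*(iii)* $\mathrm{Loss}_v\ge\{1-o(1)\}(1+\eta_vc_v)^{-1}$.

All proofs are in the Supplementary Material. Theorem 1 uses privacy only through the Kullback–Leibler bound, so it also holds under $\mu^2/2$-concentrated privacy (Bun & Steinke, 2016). The proviso in (ii) arises because, for larger spikes, $|x|^2-p$ carries information about $z_v^2$ even without a reference panel.

**Theorem 2.** *Assume Conditions 1 and 2. There are $\mu$-private procedures with linear $F_v$ such that, for every $v$ and with $s_v=\eta\lambda_v^2/\gamma$,*
$$\mathrm{Err}_v\le\frac{\operatorname{arccot}(s_v^{1/2})}{\pi}+o(1),\qquad \mathrm{MSE}_v\le\frac1{1+s_v}+o(1),\qquad \mathrm{Loss}_v\le\frac{1+o(1)}{1+\eta c_v}.$$
*If in addition*
$$\gamma\{n(1+c_1)\}^{1/2}\log n=o(\lambda_1^2),\tag{3}$$
*the procedure requires only one eigendecomposition and one strongly convex minimization.*

For $m=1$, the two theorems give the exact minimax risks. For $m>1$, they identify $\eta$ as the largest efficiency that all components can have simultaneously. When $c_1$ is bounded away from zero, (3) holds if $p/(n^{3/2}\log n)\to\infty$.

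The procedure exploits the accuracy of the sample scores found by Lee et al. (2014). It computes a stabilized version of these scores and keeps them secret. It then clips them to length $b$, uses them as weights in a sum of the observations, and releases that sum with Gaussian noise.

**Corollary 1.** *Let $m=1$, let $\mu$ be fixed and let $\gamma/\log^2n\to\infty$.*

*(i) If $c_1\to c\in(0,\infty)$, the minimax values over all $\mu$-private procedures satisfy*
$$\mathrm{Err}_1\to\frac1\pi\operatorname{arccot}\{(2/\pi)^{1/2}\mu c\},\qquad \mathrm{MSE}_1\to\frac{1}{1+2\mu^2c^2/\pi},\qquad\mathrm{Loss}_1\to1.$$
*The second limit assumes that $p=o(n^2)$ or that the rules are linear.*

*(ii) Under Condition 1, if $c_1\to0$, then $\mathrm{Err}_1\to1/2$ for every $\mu$-private procedure.*

*(iii) Under Conditions 1 and 2, $\mathrm{Err}_1\to0$ is attainable if and only if $\lambda_1/\gamma\to\infty$, and $\mathrm{Loss}_1\to0$ is attainable if and only if $\lambda_1/\gamma^2\to\infty$.*

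Thus, for $\gamma^{1/2}\ll\lambda_1\ll\gamma$, scores can be predicted almost perfectly, but no private rule predicts their signs better than a coin toss. For $\gamma\ll\lambda_1\ll\gamma^2$, private prediction is almost perfect while private eigenvector estimation is impossible.

The following finite-sample identity shows that shrinkage is not peculiar to sample eigenvectors.

**Proposition 1.** *Let $m=1$, let $e_1$ be uniformly distributed, and let $u$ be any unit vector computed from $X$, possibly with randomization. Put $\rho=u^Te_1$ and $y_j=x_j^Te_1$. For all $n\ge1$ and $p\ge2$,*
$$E\Big\{\frac\rho n\sum_{j=1}^ny_j(x_j^Tu-\rho y_j)\Big\}=\frac{\gamma\lambda_1}{\lambda_1-1}\Big\{E(\rho^2)-\frac1p\Big\}.$$

For a new observation, the corresponding left-hand side is zero, and the weighted covariance $E(\rho\,x^Te_1\,x^Tu)$ is $\lambda_1E(\rho^2)$. Whenever $E(\rho^2)\gg1/p$, sample members therefore show an excess covariance of relative size $\gamma/(\lambda_1-1)$, however $u$ was constructed.

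### 2.3. Comparisons to existing asymptotic results

With $\eta=1$, the value $1-\mathrm{Loss}_v=c_v/(c_v+1)$ is the squared inner product in Theorem 1 of Lee et al. (2014). The excess in Proposition 1 corresponds to the shrinkage factor $(\lambda_1-1)/(\lambda_1+\gamma-1)$ of Lee et al. (2010). Its validity for all $n$ and $p$ helps to explain why that finite $\gamma$ formula remains accurate in ultra-high dimensions.

The closest work on private estimation is Cai, Xia & Zha (2024). For a large spike and $(\varepsilon,\delta)$-privacy, they obtain the subspace rate $\min\{1,\lambda^{-1/2}(\gamma^{1/2}+\gamma/\varepsilon)\}$ up to logarithmic factors, with privacy holding with high probability. The order $\gamma^2$ of the eigenvector threshold is visible in their rate. Our result for $\mathrm{Loss}_v$ gives the exact constant under worst-case Gaussian privacy, and our prediction results are informative where their rate equals one. Yun & Dudeja (2025) derive exact asymptotics for one procedure, the exponential mechanism, when $n\asymp p^{3/2}$.

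For supervised problems, Nguyen et al. (2020) give dimension-free private learners for large-margin halfspaces. Feldman et al. (2025) bound the memorization needed by arbitrary classifiers of a Gaussian cluster; see also arXiv:2612.46744. Their bound implies a sample size of the same order as ours, $p/(\mu\lambda)$, when the squared separation is $\lambda\asymp p^{1/2}$. These results concern labelled data and orders of magnitude. Corollary 1 gives the exact risk curve without labels.

Several of our tools are borrowed. Proposition 1 is a spherical form of the fingerprinting identity (Dwork et al., 2015; Cai et al., 2021). Combining a privacy bound on Fisher information with the van Trees inequality (Gill & Levit, 1995) follows Cai, Chakraborty & Vuursteen (2024). The optimization behind (1) is Hampel's (1974) bounded-influence problem. The construction uses Lipschitz extension (McShane, 1934; Kasiviswanathan et al., 2013) and the stability of strongly convex minimizers (Chaudhuri et al., 2011). The further ingredients are the sharp information bound of Lemma 1, its transfer to arbitrary scoring rules, and a stabilization of the sample scores that loses no constant factor.

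## 3. Numerical Study

Table 1 evaluates the asymptotic formulae for $m=1$ and $\gamma=500$, one of the ratios used by Lee et al. (2014). The entries are not simulation results. The rows $c_1=1$ and $c_1=\gamma^{1/2}$ correspond to their moderate and very large spikes. In the last row, a private rule misclassifies fewer than 2% of signs, although the best private eigenvector estimate has squared inner product below 0.03 with the truth.

**Table 1.** Asymptotic risks without privacy and with $\mu=1$, for which $\eta=0.00127$.

| $c_1$ | Err, no privacy | Err, $\mu=1$ | MSE, no privacy | MSE, $\mu=1$ | Loss, no privacy | Loss, $\mu=1$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.056 | 0.437 | 0.031 | 0.962 | 0.800 | 1.000 |
| 1 | 0.014 | 0.286 | 0.002 | 0.611 | 0.500 | 0.999 |
| 4 | 0.004 | 0.097 | 0.000 | 0.090 | 0.200 | 0.995 |
| 22.36 | 0.001 | 0.018 | 0.000 | 0.003 | 0.043 | 0.972 |

The theory behind the table assumes Gaussian data and known, diverging spikes. We have not determined the exact risk for bounded spikes, or an efficient algorithm when (3) fails.

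## Supplementary Material

### S1. The information in a private release

**Lemma 1.** *Let $w_1,\dots,w_n$ be independent $N(0,I_q)$ vectors. Suppose that the conditional mutual informations satisfy $I(w_j;M\mid w_{-j})\le\mu^2/2$ for every $j$, and put $\tau=\exp(\mu^2/q)-1$. There is a nonnegative definite matrix $A$, with diagonal entries at most $\tau$, such that for all $y,r\in\mathbb R^n$,*
$$E\Big|E\Big(\sum_jy_jw_j\,\Big|\,M\Big)\Big|^2\le q\,(|y-r|^2+r^TAr).$$

*Proof.* Let $\xi_j=w_j-E(w_j\mid M)$ and $\Gamma_{ij}=E(\xi_i^T\xi_j)/q$. The left-hand side equals $q\,y^T(I-\Gamma)y$, so $\Gamma\preceq I$.

If $a\in\mathbb R^n$ has $a_j=1$, then $\sum_ia_i\xi_i$ equals $w_j$ minus a function of $(M,w_{-j})$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given second moment. Hence
$$\mu^2/2\ge I(w_j;M\mid w_{-j})\ge-(q/2)\log(a^T\Gamma a).$$
It follows that $\Gamma$ is invertible. Minimizing over $a$ gives $(\Gamma^{-1})_{jj}\le1+\tau$. Take $A=\Gamma^{-1}-I$ and use $y^T\Gamma y\ge2y^Tr-r^T\Gamma^{-1}r$. ∎

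Let $E_p$ be uniformly distributed, and define
$$\kappa_v=1-\lambda_v^{-1},\quad S_v=\kappa_v\lambda_v^{1/2}\sum_jz_{jv}w_j,\quad h_v=E(S_v\mid M,E_p),\quad J_v=E|h_v|^2,\quad\eta_v=\frac{J_v}{nq\lambda_v}.$$
We show that $\sum_v\eta_v\le\{1+o(1)\}m\eta$.

Condition on $E_p$ and on the $n\times m$ score matrix $Z$. The law of the procedure run without $x_j$ does not involve $w_j$. The information $I(w_j;M\mid w_{-j})$ is at most the expected divergence of the law of $M$ from that law, and so at most $\mu^2/2$. Lemma 1 therefore applies conditionally. By Jensen's inequality, conditioning additionally on $Z$ can only increase $J_v$.

Taking $r=0$ gives $\eta_v\le1$, which suffices if $t\to\infty$. By passing to subsequences, we may thus assume that $t$ is bounded. Then $n\tau=t\{1+o(1)\}$.

Let $\psi$ be the projection of $\mathbb R^m$ onto the ball of radius $b$. Let $R$ have rows $r_j=z_j-\psi(z_j)$, and put $a=E|r_j|=mb/t$. Since $z^T\psi(z)=|\psi(z)|^2+b(|z|-b)_+$,
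$$m\eta=E|\psi(z)|^2+ba=E|\psi(z)|^2+ta^2/m.\tag{4}$$
Let $B=n^{-1}\sum_jr_jr_j^T/|r_j|$, omitting zero rows. Then $RR^T\preceq n\|B\|\operatorname{diag}(|r_j|)$, so
$$\operatorname{tr}(R^TAR)\le n^2\tau\|B\|\operatorname{tr}B.$$
Also $E(B)=(a/m)I_m$ and $E|B-E(B)|^2=O(1/n)$. Apply Lemma 1 to the corresponding columns of $Z$ and $R$, and sum:
$$\sum_v\eta_v\le E|\psi(z)|^2+n\tau\{a^2/m+O(n^{-1/2})\}=m\eta+o(t).$$
By (2), $t=O(\eta)$ for bounded $t$. This proves the claim.

### S2. Proofs of Theorem 1 and Proposition 1

Fix $v$ and omit it from the notation. Given the other eigenvectors, $e=e_v$ is uniform on a $q$-dimensional unit sphere, whose tangent projector at $e$ is $\Pi$. Given also $(X,M)$, its density is proportional to $\exp(\kappa|X^Te|^2/2)$, and the spherical gradient of the log density is $S$. For a tangent vector field $V(e)$ that may depend on $M$ and the other eigenvectors, the divergence theorem gives
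$$E(V^Th)=E(V^TS)=-E(\operatorname{div}V).\tag{5}$$
For the new observation, put $y=x^Te=\lambda^{1/2}z$ and $w=\Pi x$. Including $x$ in the conditioning, and allowing $V$ to depend on it, gives
$$E\{V^T(h+\kappa yw)+\operatorname{div}V\}=0.\tag{6}$$
Here $h$ may replace $S$ because $x$ is independent of $(X,M)$ given $E_p$. Note that $J/q^2=\eta_vc_v\{1+o(1)\}$ and $\lambda J/q^2=s_v\{1+o(1)\}$.

*Part (i).* Write $x=(\lambda-1)^{1/2}\zeta e+\xi$. Here $\zeta\sim N(0,1)$ is independent of the centred Gaussian vector $\xi$, whose covariance is at least $I_p$ and does not involve $e$. Since $\lambda\to\infty$, the signs of $\zeta$ and $z$ agree with probability tending to one.

Fix $r=(\lambda-1)^{1/2}|\zeta|$. Given $(r,M,E_p)$, the probability that $\operatorname{sgn}F(x)=\operatorname{sgn}\zeta$ is
$$\Phi\{g(e)\}=E_\xi\,\phi(re+\xi),\qquad\phi(x)=\tfrac12\big[1\{F(x)>0\}+1\{F(-x)\le0\}\big],$$
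which defines $g$. As $\phi(-x)=1-\phi(x)$, the function $g$ is odd. The Neyman–Pearson lemma for Gaussian shifts gives $|g(e)-g(e')|\le r|e-e'|$. For either choice of sign, the success probability is at most $\Phi(f)$, where $f=|g|$.

The $q$-sphere has spectral gap $q$, and its heat semigroup satisfies $|\nabla P_uf|\le r\exp\{-(q-1)u\}$ for $r$-Lipschitz $f$ (Bakry et al., 2014). The first fact, applied to $g$, shows that the spherical mean of $f$ satisfies $\bar f\le rq^{-1/2}$. The second shows that $V=\int_0^\infty\nabla P_uf\,du$ has $|V|\le r/(q-1)$. Since $-\operatorname{div}V=f-\bar f$, (5) gives
$$E(f\mid r)\le r\{q^{-1/2}+J^{1/2}/(q-1)\}\le|\zeta|\,a_n,$$
where $a_n=\{1+o(1)\}s_v^{1/2}+o(1)$ is deterministic. By the concavity of $\Phi$ on $[0,\infty)$, the overall success probability is at most
$$E\Phi(|\zeta|a_n)=1-\pi^{-1}\operatorname{arccot}a_n.$$

*Part (ii).* Fix $K>1$ and truncate $F$ to $[-K,K]$. This increases the risk by at most $E(|z|-K)_+^2$. Let $g(e)=E\{F(x)z\mid M,E_p\}$. Differentiating the Gaussian density gives
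$$\nabla g=E\{F(x)(\lambda^{-1/2}+\kappa\lambda^{1/2}z^2)w\mid M,E_p\},\qquad|\nabla g|\le K\lambda^{1/2}.$$
Replace the optimal sign by $\omega=\tanh(Kg)$. Since $|\omega|\le1$ and $|g|-\omega g\le1/K$,
$$E(z-\omega F)^2\le\mathrm{MSE}_v+E(|z|-K)_+^2+2/K.\tag{7}$$

As a function of $e$, $w=\nabla y$ and $\operatorname{div}w=-qy$. Apply (6) to $V=\omega Fw$, and set
$$U=qy/\lambda-\kappa y(|w|^2-q)-w^Th.$$
The result is
$$|E(\omega FU)|=|E(Fw^T\nabla\omega)|\le K^3\lambda^{1/2}.$$
The three terms of $U$ are uncorrelated, so $E(U^2)\le q^2/\lambda+2\lambda q+J$. Also $E(zU)=q\lambda^{-1/2}$. For large $n$, the Cauchy–Schwarz inequality yields
$$E(z-\omega F)^2\ge\frac{(1-K^3\lambda/q)^2}{1+2\lambda^2/q+\lambda J/q^2}.$$
If $\lambda^2=o(p)$, combine this with (7), and let $n\to\infty$ and then $K\to\infty$.

If the original rule is linear, then given $(M,E_p)$ its truncation depends on $w$ through one standard normal coordinate. Hence $|E\{\omega Fy(|w|^2-q)\}|\le2K\lambda^{1/2}$. We may then delete the middle term of $U$. This replaces $K^3$ by $K^3+2K$ and removes $2\lambda^2/q$ from the denominator.

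*Part (iii).* Take $V=\Pi\hat Pe$ and put $a=e^T\hat Pe$. Then
$$\operatorname{div}V=\operatorname{tr}(\Pi\hat P)-qa,\qquad|V|^2\le a(1-a).$$
With $L=\mathrm{Loss}_v=1-E(a)$, equation (5) and the Cauchy–Schwarz and Jensen inequalities give
$$q(1-L)-m\le\{JL(1-L)\}^{1/2}.$$
If the left-hand side is nonnegative, squaring gives $L\ge(1-2m/q)/(1+J/q^2)$. Otherwise this bound is immediate. Theorem 1 is proved. ∎

For Proposition 1, take $M=u$ and $\hat P=uu^T$ in the last vector field. Then $-\operatorname{div}V=p\rho^2-1$ and $V^TS=\kappa\rho\sum_jy_j(x_j^Tu-\rho y_j)$. The assertion follows from (5), which does not use privacy. ∎

### S3. Stable sample scores

Assume Conditions 1 and 2. Write $\lambda=\lambda_1$, $c=c_1$ and $\theta=\lambda/\gamma^{1/2}$, so that
$$(1+c)\log^2n=o(\theta^2),\qquad(1+c)\log^4n=o(n).\tag{8}$$
Put $l_v=\lambda_v/\lambda$, $\Lambda=\operatorname{diag}(l_v)$ and $W=(w_1,\dots,w_n)$. Then
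$$\frac{X^TX-pI}{n\lambda}=\frac{Z\Lambda Z^T}{n}+N,\qquad N=\frac{W^TW-pI}{n\lambda}.\tag{9}$$
Let $C$ denote a sufficiently large constant, which may change between occurrences. By standard Gaussian singular value bounds and Bernstein's inequality (Vershynin, 2018), with probability $1-O(n^{-2})$,
$$\begin{gathered}\|W\|\le Cp^{1/2},\qquad\|N\|\le\nu_0=C/\theta,\qquad\|Z^TZ/n-I\|\le C(n^{-1}\log n)^{1/2},\\ \max_j|z_j|\le C(\log n)^{1/2},\qquad\max_{i,j}|(X^TX-pI)_{ij}|\le\Delta_n=C\{(p\log n)^{1/2}+\lambda\log n\}.\end{gathered}\tag{10}$$
Repeated vectors in a data set are distinguished by numbering their copies. We write $\#D$ for the size of $D$, and $\operatorname{dist}(D,D')$ for the size of the symmetric difference. A sign matrix is a diagonal matrix with entries $\pm1$.

**Lemma 2.** *Fix $\epsilon>0$. One can assign a vector $g_x(D)\in\mathbb R^m$ to each member $x$ of each data set $D$ so that the following hold for large $n$.*

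*(a) There is a deterministic $\delta_n$, with $(1+c)\delta_n^2\to0$, such that for all neighbours $D\subset D'$, some sign matrix $\Omega$ satisfies $\sum_{x\in D}|g_x(D)-\Omega g_x(D')|^2\le\delta_n^2$.*

*(b) Under the model, with probability $1-O(1/n)$, some sign matrix $\Omega$ satisfies $\sum_j|\Omega g_{x_j}(X)-z_j|^2\le\epsilon^2n$.*

*Under (3), the vectors can be computed from one eigendecomposition.*

*Proof under (3).* Let $H(D)$ have zero diagonal, and let its other entries be the inner products of members of $D$, truncated to $[-\Delta_n,\Delta_n]$ and divided by $n\lambda$. If $\#D\le4n$, each column has norm at most $a=2\Delta_n/(\lambda n^{1/2})$. By (3) and (8), $n(1+c)a^4\to0$.

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $H(D)$. Put $l_{m+1}=0$, and fix $d>0$ with $l_v-l_{v+1}\ge8d$ for $v\le m$. Consider
$$\max\Big\{\max_{v\le m}|\nu_v-l_v|,\ \nu_{m+1},\ |\#D/n-1|\Big\}.$$
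Let $\chi(D)$ be one when this quantity is at most $d$, zero when it is at least $2d$, and linear in between. Set $\chi(D)=0$ if $\#D\le m$. Define $g_x(D)$ as $n^{1/2}\chi(D)$ times the $x$-coordinates of the leading $m$ unit eigenvectors.

To prove (a), we may assume that $\chi(D)$ or $\chi(D')$ is positive. Then, for some $h$ with $|h|\le a$,
$$H'=\begin{pmatrix}H&h\\h^T&0\end{pmatrix}\preceq\begin{pmatrix}H+hh^T/d&0\\0&d\end{pmatrix}.$$
Together with interlacing, this gives $\nu_v\le\nu_v'\le\max(\nu_v+a^2/d,d)$. The function $\chi$ is Lipschitz in $\#D/n$ and the numbers $\max(\nu_v,d)$. Hence $|\chi(D)-\chi(D')|=O(a^2)$. For both matrices, the leading $m$ eigenvalues are within $3d$ of the $l_v$, and the others are at most $3d$.

Let $u$ be the restriction to $D$ of the $v$th unit eigenvector of $H'$. The omitted coordinate is $h^Tu/\nu_v'$, so
$$|u|^2=1-O(a^2),\qquad(H-\nu_v')u=-hh^Tu/\nu_v'=O(a^2).$$
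All eigenvalues of $H$ except $\nu_v$ are at least $2d$ from $\nu_v'$. Thus $u$ is within $O(a^2)$ of a $v$th unit eigenvector of $H$. This proves (a) with $\delta_n=Cn^{1/2}a^2$.

On the event (10), no entry is truncated and $\|H-Z\Lambda Z^T/n\|=o(1)$. Then $\chi=1$, and the Davis–Kahan theorem gives (b). ∎

The general case needs a robustness property of the sample scores. By (8), we can choose integers $k$ such that
$$n(1+c)/k^2\to0,\qquad k\log n/(\theta n^{1/2})\to0,\qquad k\log^2n/n\to0.\tag{11}$$
For a data set $A$, let $\hat z_x(A)$ be $n^{1/2}$ times the $x$-coordinates of the leading $m$ unit eigenvectors of its Gram matrix.

**Lemma 3.** *With probability $1-O(1/n)$, the following holds uniformly over all subsamples $A$ that omit at most $3k$ observations. The leading $m$ Gram eigenvalues are simple, and for a sign matrix $\Omega$ depending on $A$,*
$$\max_{j\in A}|\Omega\hat z_{x_j}(A)-z_j|=o(1).$$

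*Proof.* Subscripts denote submatrices. On (10), both $\|Z_A^TZ_A/n-I\|$ and $\nu_0$ are $o(1/\log n)$, by (8) and (11). Let $(\nu,u)$ be the $v$th eigenpair of the restriction of (9) to $A$, and let $\iota_v$ be the $v$th coordinate vector of $\mathbb R^m$. By the Weyl and Davis–Kahan inequalities, $\nu$ is simple,
$$\nu=l_v+o(1/\log n),\qquad n^{-1/2}Z_A^Tu=\pm\iota_v+o(1/\log n).$$
The eigenvalue equation becomes
$$n^{1/2}u=\nu(\nu-N_A)^{-1}Z_A\{\pm\iota_v+o(1/\log n)\}.$$
It therefore suffices to show that $\{\nu(\nu-N_A)^{-1}y_A\}_j=y_j+o(1)$ for each column $y$ of $Z$. With $B=A\setminus\{j\}$, the Schur complement formula expresses this coordinate as
$$\{1+O(\nu_0)\}\Big(y_j+\sum_{r\ge0}\nu^{-r-1}N_{jB}N_B^ry_B\Big).\tag{12}$$
As $\nu_0\max_j|y_j|=o(1)$, it remains to bound the series.

Fix $j$, let $B_0$ contain all the other indices, and let $f_{B,r}$ be $N_B^ry_B$ padded with zeros to a vector indexed by $B_0$. Since $y$ is standard Gaussian and independent of $W$, the following event has probability $1-O(n^{-2})$:
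$$\|N_{B_0}\|\le\nu_0,\qquad\|W_{B_0}\|\le Cp^{1/2},\qquad\max_i|(f_{B_0,r})_i|\le C(r+1)\nu_0^r(\log n)^{1/2}\quad(r\ge0).$$
This event does not involve $w_j$. If $P_B$ is the coordinate projection onto $B$, then
$$f_{B,r}-f_{B_0,r}=P_BN_{B_0}(f_{B,r-1}-f_{B_0,r-1})-(I-P_B)f_{B_0,r},$$
with the first term absent for $r=0$. On the event, induction gives
$$|f_{B,r}-f_{B_0,r}|\le C(r+1)^2\nu_0^r(k\log n)^{1/2}.$$

Now condition on everything except $w_j$. For fixed $f$, the variable $N_{jB_0}f=w_j^TW_{B_0}f/(n\lambda)$ is centred Gaussian, with standard deviation at most $C|f|/(\theta n^{1/2})$. Apply the Gaussian tail bound to $f_{B_0,r}$ at $C(r+1)(\log n)^{1/2}$ standard deviations. Apply it also to each of the at most $n^{3k+1}$ differences at $C(r+1)(k\log n)^{1/2}$ standard deviations. With probability $1-O(n^{-2})$, for all $B$ and $r$,
$$|N_{jB}N_B^ry_B|\le C(r+1)^3\nu_0^r\,\theta^{-1}(1+kn^{-1/2})\log n.$$
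By (8) and (11), the series in (12) is $o(1)$. A union bound over $j$ and the $m$ columns completes the proof. ∎

*Proof of Lemma 2 in general.* We construct each coordinate $v$ separately. Fix $a\ge1$ and $0<\epsilon'<1/4$. Call a data set $G$ of size $n$ *regular* if both of the following hold:

- For each $A\subseteq G$ omitting at most $3k$ members, the $v$th Gram eigenvalue is simple, and $\max_{x\in A}|\hat z_{xv}(A)\mp\hat z_{xv}(G)|\le\epsilon'$ for one choice of sign.
- At least $n/4$ members satisfy $|\hat z_{xv}(G)|\ge1$.

By Lemma 3 and Chebyshev's inequality, the sample is regular with probability $1-O(1/n)$.

A *template* is a pair $(G,f)$, where $G$ is regular and $f$ is one of the two functions $x\mapsto\pm\hat z_{xv}(G)$, truncated to $[-a,a]$. Suppose that two templates have $\operatorname{dist}(G,G')\le3k$. Comparing both with the scores of $G\cap G'$ shows that either $|f-f'|\le2\epsilon'$ throughout $G\cap G'$, or $|f+f'|\le2\epsilon'$ throughout. In the first case, say that they agree.

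Given $D$, consider all templates within distance $k+1$ of it. Any three have a common member $x$ at which the first has $|f(x)|\ge1$, and agreement among the three is decided by their signs at $x$. Agreement is therefore an equivalence relation. If there are any such templates, it has two classes, exchanged by $f\mapsto-f$. Choose either class and put
$$g_{xv}(D)=\sup\{f(x)-a\operatorname{dist}(D,G)/k\}_+-\sup\{-f(x)-a\operatorname{dist}(D,G)/k\}_+.$$
The suprema run over templates in the class with $x\in G$, and an empty supremum is zero. Choosing the other class reverses the overall sign. All sets and functions involved are semialgebraic, so the choice can be made measurably.

Only templates at distance less than $k$ contribute. For neighbours $D,D'$, every template contributing to either lies within $k+1$ of both. After possibly exchanging the classes for $D'$, each supremum therefore changes by at most $a/k$. Moreover, all values for both data sets vanish if $\#D>2n$. Hence (a) holds with $\delta_n^2=8ma^2n/k^2$, by (11).

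If $D$ is regular, the chosen class contains a template $(D,f_0)$. Every other template in the class agrees with it, so $|g_{xv}(D)-f_0(x)|\le2\epsilon'$. Lemma 3 and Chebyshev's inequality now give (b), provided that $a$ is large and $\epsilon'$ is small in terms of $\epsilon$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

By passing to subsequences, assume that $t\to t_0\in[0,\infty]$ and that $\eta\lambda^2/\gamma$ has a limit in $[0,\infty]$. If the latter limit is zero, the rules $F_v=0$ and any fixed projector suffice. Assume that it is positive.

*Choice of clipping level.* For now, let $b>0$ be any fixed number, with associated projection $\psi$. For $z\sim N(0,I_m)$, put
$$\alpha=m^{-1}E\{z^T\psi(z)\},\qquad\beta=m^{-1}E|\psi(z)|^2,\qquad\eta_b=\frac{\alpha^2}{\beta+b^2/t}.$$
We can choose $b$ so that $\lim\eta_b/\eta$ is arbitrarily close to one:

- If $0<t_0<\infty$, use the solution of (1) at $t_0$. Then (4) gives $\alpha=\beta+b^2/t_0=\lim\eta$.
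- If $t_0=0$, take $b$ small, and use (2) together with $\alpha/b\to E|z|/m$ as $b\to0$.
- If $t_0=\infty$, take $b$ large.

Fix such a $b$ and a small $\epsilon>0$. Constants in terms $O(\epsilon)$ may depend on $b$, but not on $\epsilon$.

*Construction.* Let $\bar x$ be the projection of $x$ onto the ball of radius $(1+\epsilon)p^{1/2}$. Let $\varrho$ be the convex Huber function with gradient $\psi$, and put $L=p(1+c)/\epsilon$. With $g_x$ from Lemma 2, let $T(D)$ minimize
$$\tfrac12|U|^2+L\sum_{x\in D}\varrho\{g_x(D)-U^T\bar x/L\}$$
over $p\times m$ matrices $U$. The minimizer is unique and satisfies
$$T=\sum_{x\in D}\bar xr_x^T,\qquad r_x=\psi(g_x-T^T\bar x/L).\tag{13}$$
Release
$$M=(T+\sigma\Xi)\Omega,\qquad\sigma=(1+2\epsilon)bp^{1/2}/\mu,$$
where $\Xi$ has independent standard normal entries and $\Omega$ is an independent uniform sign matrix.

*Privacy.* Reversing a coordinate of all the $g_x$ reverses the corresponding column of $T$, and leaves the law of $M$ unchanged. For $D'=D\cup\{x_0\}$, we may therefore take the sign matrix in Lemma 2(a) to be the identity.

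Let $\partial$ denote the change from $D$ to $D'$. Projection onto a convex set is firmly nonexpansive, so for $x\in D$,
$$|\partial r_x|^2\le(\partial r_x)^T\{\partial g_x-(\partial T)^T\bar x/L\}.$$
Consequently $\bar x^T(\partial T)\partial r_x\le L|\partial g_x|^2/4$. Subtract the two versions of (13) and take the inner product with $\partial T$:
$$|\partial T|^2\le(1+\epsilon)bp^{1/2}|\partial T|+L\delta_n^2/4.$$
Since $L\delta_n^2=o(p)$, we have $|\partial T|\le(1+2\epsilon)bp^{1/2}$ for all neighbours once $n$ is large. Thus $M$ is exactly $\mu$-private. For the remaining $n$, use a constant output.

*Accuracy.* The risks do not depend on column signs, so take the sign matrices in the release and in Lemma 2(b) to be identities. The following statements hold with probability $1-O(1/n)$.

By (10), $\bar x_j=x_j$ for all $j$ and $\|X\|^2\le Cp(1+c)$. Let $R$ and $\Psi$ have rows $r_{x_j}$ and $\psi(z_j)$. From (13), $T=XR$ and
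$$|R-\Psi|\le\epsilon n^{1/2}+\|X\|^2|R|/L=O(\epsilon)n^{1/2}.$$
By symmetry and Chebyshev's inequality, $Z^T\Psi/n=\alpha I+O(\epsilon)$ and $\Psi^T\Psi/n=\beta I+O(\epsilon)$. Given $Z$, the matrix $W\Psi+\sigma\Pi\Xi$ has $q$ independent $N(0,\Psi^T\Psi+\sigma^2I)$ rows in an orthonormal basis of the range of $\Pi$. Since $|W(R-\Psi)|=O(\epsilon)(np)^{1/2}$,
$$M^T\Pi M=np(\beta+b^2/t)\{I+O(\epsilon)\}.\tag{14}$$

Put $\tilde s_v=\eta_b\lambda_v^2/\gamma$, which is bounded away from zero. Then
$$\sigma^2/(n^2\lambda)=O\{\lambda/(p\tilde s_1)\}=o(1/\log n).$$
The $m\times m$ matrix $\sigma E_p^T\Xi$ is therefore negligible, and
$$E_p^TM=n\alpha\operatorname{diag}(\lambda_v^{1/2})\{I+O(\epsilon)\}.\tag{15}$$

With $M_v$ the $v$th column of $M$, define
$$F_v(x)=\frac{\tilde s_v}{1+\tilde s_v}\,\frac{M_v^Tx}{n\alpha\lambda_v}.$$
By (14) and (15), conditionally on $M$,
$$\frac{M_v^Tx}{n\alpha\lambda_v}=z_v+\sum_uO(\epsilon)z_u+\{1+O(\epsilon)\}\tilde s_v^{-1/2}\xi,$$
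where $\xi$ is standard normal and independent of the new scores. The conditional mean squared error is thus $(1+\tilde s_v)^{-1}+O(\epsilon)$, and the sign error is $\pi^{-1}\operatorname{arccot}(\tilde s_v^{1/2})+O(\epsilon)$.

The exceptional event contributes $o(1)$ to both risks. For the squared error, this holds because $|r_x|\le b$ in (13) always implies
$$E\{F_v(x)^2\mid M,E_p\}\le C\Big\{\Big(\frac1n\sum_j|z_j|\Big)^2+\frac{\sigma^2|E_p^T\Xi|^2}{n^2\lambda}+\frac{n\|W\|^2+\sigma^2|\Xi|^2}{n^2\lambda^2}\Big\},$$
and the right-hand side has bounded second moment.

Let $\hat P$ project onto the column span of $M$. This span contains
$$e_v+\Pi M(E_p^TM)^{-1}\iota_v.$$
The second term is orthogonal to $e_v$ and, by (14) and (15), has squared norm $\{1+O(\epsilon)\}/(\eta_bc_v)$. Hence
$$\mathrm{Loss}_v\le\{1+O(\epsilon)\}(1+\eta_bc_v)^{-1}+O(1/n).$$
The last term is negligible because $c_v=o(n)$. None of these bounds depends on $E_p$. Letting $\epsilon\to0$ and then $\lim\eta_b/\eta\to1$, a diagonal argument proves Theorem 2. ∎

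For Corollary 1, equation (2) gives $\eta\sim2\mu^2/(\pi\gamma)$. Hence
$$\eta\lambda_1^2/\gamma\sim2\mu^2c_1^2/\pi,\qquad\eta c_1\sim2\mu^2\lambda_1/(\pi\gamma^2).$$
In case (i), Conditions 1 and 2 hold automatically, and $\lambda_1^2=o(p)$ is equivalent to $p=o(n^2)$. All assertions now follow from Theorems 1 and 2. ∎
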